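# A short proof of the characterization of the log density smoothing spline ANOVA model

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We give a short proof of the characterization, due to Lin & Jeon (2004), of log density smoothing spline ANOVA models on the unit cube. It states that the $r$ dimensional marginals identify a density within the model of order $r$, and that they fail to do so in every larger model. The first statement follows from one integral identity. The second follows from the implicit function theorem: once the derivatives in the Sobolev norm are scaled down, the linearized equation is solved by a geometric series. The proof covers every Sobolev order $m\ge1$ and every hierarchical ANOVA structure. It needs no minimization or compactness, and so avoids a step of the original argument that fails in infinite dimensions.

## 1. INTRODUCTION

A common way to make a density $p$ of $d$ variables easier to estimate and to interpret is to expand its logarithm as

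$$\log p(\mathbf x)=\text{constant}+\sum_j\eta_j(x_j)+\sum_{j<k}\eta_{jk}(x_j,x_k)+\cdots, \tag{1.1}$$

and to keep only the terms with at most $r$ variables. When the terms lie in tensor products of Sobolev spaces, this is the log density smoothing spline ANOVA (SS-ANOVA) model of order $r$. See Wahba (1990) and Gu (2002).

Lin & Jeon (2004) described the meaning of this truncation in two theorems. The first says that two densities in the model with the same $r$ dimensional marginals are equal. The second says that if any one function $f$ of the full tensor product space, not already in the model, is added to it, then every density of the original model shares its marginals with a different density of the enlarged model. For finite contingency tables these facts belong to the mixed parametrization of exponential families (Barndorff-Nielsen, 1978). In the SS-ANOVA model the second theorem is the difficult one, because the new log density must have the prescribed Sobolev smoothness.

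Lin & Jeon approached both theorems by minimizing convex functionals. For the second they compared the values of a functional on a Sobolev sphere with its value at the center. That comparison requires a positive gap, and we show in Section 4 that the gap is zero. We know of no other proof of the second theorem for general $r$.

Here we solve the marginal equations directly. The main observation is that truncation of (1.1) remains an orthogonal projection however little weight the norm gives to derivatives. When that weight is small, multiplication by $1-p/\max p$ is a strict contraction. Together these facts invert the linearized equations. The only estimate needed comes from the Leibniz rule and is proved below.

Several ingredients are taken from earlier work. The uniqueness proof is the classical argument with the symmetric divergence of Jeffreys (1946); see also Csiszár (1975). The closest existence argument is that of Carlier & Laborde (2020), who used the inverse function theorem for nonoverlapping marginals and bounded log densities. They inverted the derivative through compactness of conditional expectation operators, which is lost when the marginals overlap. Nguyen & Sickel (2017) proved that tensor product Sobolev spaces are algebras, and our Lemma 3.1 uses their splitting of the variables while keeping track of a scale parameter. Scaled Sobolev norms are standard in semiclassical analysis (Zworski, 2012), and changing a norm to obtain a contraction is a device of Bielecki (1956).

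Section 2 sets up the model and the norms. Section 3 proves the two theorems. Section 4 discusses the original argument and other function spaces.

## 2. SMOOTHING SPLINE ANOVA MODELS AND THEIR NORMS

Fix an integer $m\ge1$. Let $H_j$ be the Sobolev space of functions of $x_j\in[0,1]$ with $m$ derivatives in $\mathcal L_2$, and let $\bar H_j$ be its subspace of functions with integral zero. The customary squared norm on $H_j$ is

$$\sum_{k=0}^{m-1}\Big(\int g^{(k)}\Big)^2+\int (g^{(m)})^2. \tag{2.1}$$

Polynomials are dense in $H_j$, and hence in the Hilbert tensor product $\mathcal H=\otimes_{j=1}^dH_j$. Expanding $H_j=\{1\}\oplus\bar H_j$ gives the ANOVA decomposition

$$\mathcal H=\bigoplus_{T\subseteq\{1,\dots,d\}}\ \bigotimes_{j\in T}\bar H_j, \tag{2.2}$$

in which $T=\emptyset$ contributes the constants.

Let $\mathcal S$ be a nonempty family of subsets of $\{1,\dots,d\}$. The model space $\mathcal F$ is the sum of those components of (2.2) for which $T$ is contained in a member of $\mathcal S$. Equivalently,

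$$\mathcal F=\sum_{S\in\mathcal S}\ \bigotimes_{j\in S}H_j .$$

The $\mathcal S$-marginals of a density are its marginals in the variables $\mathbf x_S=(x_j)_{j\in S}$, for $S\in\mathcal S$. The model of order $r$ is the case in which $\mathcal S$ consists of all sets of size $r$. Let $P:\mathcal H\to\mathcal F$ be the map that deletes the other components of (2.2).

For $0<\varepsilon\le1$ and a multi-index $\alpha$, put $D^\alpha=\varepsilon^{|\alpha|}\partial^\alpha$, where $|\alpha|=\sum_j\alpha_j$, and define

$$\|g\|_\varepsilon^2=\sum_{\alpha\in\{0,\dots,m\}^d}\int(D^\alpha g)^2 .$$

We write $\|g\|$ when $\varepsilon=1$. This squared norm is the tensor product of the univariate forms $\sum_{k=0}^m\varepsilon^{2k}\int(g^{(k)})^2$, each equivalent to (2.1). Thus every $\|\cdot\|_\varepsilon$ is an equivalent Hilbert norm on $\mathcal H$.

In each univariate form the inner product of $1$ and $g$ is $\int g$, as it is in $\mathcal L_2$. Hence (2.2) is orthogonal for every $\|\cdot\|_\varepsilon$, and also in $\mathcal L_2$. In particular $\mathcal F$ is closed in $\mathcal H$, and

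$$\|Pg\|_\varepsilon\le\|g\|_\varepsilon,\qquad \int h\,Pg=\int hg\qquad(g\in\mathcal H,\ h\in\mathcal F). \tag{2.3}$$

We also record a pointwise bound. For a polynomial $h$ of one variable and $t\in[0,1]$,

$$h(t)^2\le\int h^2+2\int|hh'|\le\frac2\varepsilon\int\{h^2+(\varepsilon h')^2\}.$$

For a polynomial of $d$ variables, applying this in turn to each variable in a set $J$ gives

$$h(\mathbf x)^2\le\Big(\frac2\varepsilon\Big)^{|J|}\sum_{\nu\in\{0,1\}^J}\int(D^\nu h)^2\,d\mathbf x_J , \tag{2.4}$$

where $\nu_j=0$ outside $J$. The right side does not depend on $\mathbf x_J$. With $J=\{1,\dots,d\}$ and $\varepsilon=1$ we get $\sup|h|\le2^{d/2}\|h\|$. By density, the functions in $\mathcal H$ are continuous, and convergence in $\mathcal H$ implies uniform convergence.

## 3. A PROOF OF THE CHARACTERIZATION

For the model of order $r$, the next two theorems give Theorems 3.1 and 3.2 of Lin & Jeon (2004).

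**THEOREM 3.1.** *If $p$ and $q$ are densities on $[0,1]^d$ with the same $\mathcal S$-marginals, and $\log p,\log q\in\mathcal F$, then $p=q$.*

*Proof.* The function $\log p-\log q$ is a sum of bounded functions of the $\mathbf x_S$, $S\in\mathcal S$. It therefore has the same mean under $p$ and $q$:

$$\int(p-q)(\log p-\log q)=0.$$

The integrand is continuous and nonnegative, and it vanishes only where $p=q$. $\square$

The second theorem shows that this conclusion holds for no larger linear subspace of $\mathcal H$.

**THEOREM 3.2.** *Let $f\in\mathcal H\setminus\mathcal F$, and let $p$ be a density on $[0,1]^d$ with $\log p\in\mathcal F$. For every $\lambda\ne0$ sufficiently close to zero, and in particular for some $\lambda>0$, there is $\bar\eta\in\mathcal F$ such that $\bar p=\exp(\bar\eta+\lambda f)$ is a density different from $p$ with the same $\mathcal S$-marginals.*

The proof uses one inequality for products.

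**LEMMA 3.1.** *There is a constant $C=C(m,d)$ such that, for all $u,g\in\mathcal H$ and $0<\varepsilon\le1$, we have $ug\in\mathcal H$ and*

$$\|ug\|_\varepsilon\le\big(\sup|u|+C\sqrt\varepsilon\,\|u\|\big)\,\|g\|_\varepsilon . \tag{3.1}$$

*In particular, $\|ug\|\le(2^{d/2}+C)\|u\|\|g\|$.*

*Proof.* First let $u$ and $g$ be polynomials. For $\alpha\in\{0,\dots,m\}^d$ the Leibniz rule gives

$$D^\alpha(ug)=uD^\alpha g+\sum_{0\ne\beta\le\alpha}\binom\alpha\beta\varepsilon^{|\beta|}\,\partial^\beta u\,D^{\alpha-\beta}g .$$

The vector of first terms $(uD^\alpha g)_\alpha$ has $\mathcal L_2$ norm at most $\sup|u|\,\|g\|_\varepsilon$.

For a term of the sum, let $J=\{j:\beta_j>0\}$. Then $\beta_j=0<m$ outside $J$, and $\alpha_j-\beta_j<m$ in $J$. Apply (2.4) to $\partial^\beta u$ on $J^c$ with scale $1$, and to $D^{\alpha-\beta}g$ on $J$ with scale $\varepsilon$. No derivative of order above $m$ in any variable occurs, so the right sides $U$ and $G$ satisfy

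$$(\partial^\beta u)^2\le U(\mathbf x_J),\qquad \int U\le2^{d-|J|}\|u\|^2,$$

$$(D^{\alpha-\beta}g)^2\le G(\mathbf x_{J^c}),\qquad\int G\le(2/\varepsilon)^{|J|}\|g\|_\varepsilon^2 .$$

Since $U$ and $G$ depend on disjoint sets of variables, and $2|\beta|-|J|\ge1$,

$$\int\big(\varepsilon^{|\beta|}\partial^\beta u\,D^{\alpha-\beta}g\big)^2\le\varepsilon^{2|\beta|}\int U\int G\le2^d\varepsilon\,\|u\|^2\|g\|_\varepsilon^2 .$$

The triangle inequality now gives (3.1), and hence the last assertion, for polynomials.

For general $u$ and $g$, take polynomials $u_n\to u$ and $g_n\to g$ in $\mathcal H$. By the last assertion $u_ng_n$ is Cauchy in $\mathcal H$, and its uniform limit is $ug$. So $ug\in\mathcal H$, and both inequalities pass to the limit. $\square$

We use the implicit function theorem in the following form (Dieudonné, 1960, 10.2.1). Let $E$ be a Banach space and let $\Phi:E\times\mathbb R\to E$ be continuously differentiable. If its derivative in the first argument at $(0,0)$ has a bounded inverse, then $\Phi(g,\lambda)=\Phi(0,0)$ has a solution $g\in E$ for every $\lambda$ near zero.

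*Proof of Theorem 3.2.* By Lemma 3.1 multiplication is bounded on $\mathcal H$. The exponential series therefore defines a continuously differentiable map $g\mapsto e^g$ of $\mathcal H$ into itself, with derivative $h\mapsto e^gh$. Thus $p\in\mathcal H$, and

$$\Phi(g,\lambda)=P\big(p\,e^{g+\lambda f}\big)$$

is a continuously differentiable map from $\mathcal F\times\mathbb R$ to $\mathcal F$.

Put $M=\max p$ and $u=1-p/M$. The derivative of $\Phi$ in $g$ at $(0,0)$ is

$$g\mapsto P(pg)=M(g-Kg),\qquad\text{where } Kg=P(ug).$$

As $p$ is continuous and positive on the cube, $\sup|u|<1$. Fix $\varepsilon$ so small that $\theta=\sup|u|+C\sqrt\varepsilon\,\|u\|<1$. By (2.3) and (3.1),

$$\|Kg\|_\varepsilon\le\|ug\|_\varepsilon\le\theta\|g\|_\varepsilon\qquad(g\in\mathcal F).$$

Hence the derivative has the bounded inverse $M^{-1}\sum_{n\ge0}K^n$.

For each $\lambda$ near zero, the implicit function theorem gives $g\in\mathcal F$ such that $\bar p=p\,e^{g+\lambda f}$ satisfies $P\bar p=Pp$. By (2.3), $\int h(\bar p-p)=0$ for all $h\in\mathcal F$. Taking $h=1$ shows that $\bar p$ is a density. Letting $h$ range over the polynomials in $\mathbf x_S$, for each $S\in\mathcal S$, shows that the $\mathcal S$-marginals agree.

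Finally, $\log\bar p=\bar\eta+\lambda f$ with $\bar\eta=\log p+g\in\mathcal F$. If $\lambda\ne0$, then $\log\bar p\notin\mathcal F$, and so $\bar p\ne p$. $\square$

## 4. DISCUSSIONS

The original argument for Theorem 3.2 works with $A_\lambda(\eta)=\int e^{\eta+\lambda f}-\int\eta p$ on the sphere in $\mathcal F$ of radius one about $\log p$, in the norm induced by (2.1). It requires the infimum of $A_0$ on this sphere to exceed $A_0(\log p)$ by some $\delta>0$. But for $r\ge1$ the functions

$$g_n(\mathbf x)=\sqrt2\,(2\pi n)^{-m}\cos(2\pi nx_1)$$

belong to $\mathcal F$, have norm one, and tend to zero uniformly. Hence $A_0(\log p+g_n)\to A_0(\log p)$, and $\delta=0$. The functional does not control derivatives, so its strict convexity does not supply a minimizer in $\mathcal F$. In Section 3 the derivatives are controlled by Lemma 3.1, and the functionals are not needed.

Lin & Jeon also remarked on models of order $r$ whose components lie in ordinary Sobolev spaces of order $m>r/2$. These are outside their two theorems, but the same map $\Phi$ handles them. Let $W$ be the Sobolev space on the cube with inner product $\langle g,h\rangle=\sum_{|\alpha|\le m}\int\partial^\alpha g\,\partial^\alpha h$. Replace $\mathcal H$ by $B=W\cap C([0,1]^d)$, with the sum of the two norms. Smooth functions are dense in $B$, and multiplication is bounded on $B$ (Moser, 1966). The truncation $P$ is orthogonal in $W$, and by Sobolev embedding in $r$ variables the norms of $W$ and $B$ are equivalent on $\mathcal F=PW$.

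Only the inversion of $g\mapsto P(pg)$ then needs a different argument. For $g,h\in\mathcal F$,

$$\langle P(pg),h\rangle=\sum_{|\alpha|\le m}\int p\,\partial^\alpha g\,\partial^\alpha h+\sum_{|\alpha|\le m}\int\{\partial^\alpha(pg)-p\,\partial^\alpha g\}\,\partial^\alpha h .$$

The first form is coercive. The expression in braces defines an operator from $\mathcal F$ to $\mathcal L_2$ with norm at most a constant times $\|p\|_B$. It is compact for smooth $p$ by Rellich's theorem, and hence for all $p\in B$ by approximation. So $g\mapsto P(pg)$ is an invertible operator plus a compact one. It is injective because $\int g\,P(pg)=\int pg^2$, and therefore invertible by the Fredholm alternative. Both theorems thus hold for these models as well, for any $f\in B\setminus\mathcal F$.
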